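# A SHORT PROOF OF THE MAXIMUM PRINCIPLE FOR PROBLEMS WITH PHASE AND REGULAR MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

The maximum principle for a Pontryagin minimum in the problem with phase and regular mixed constraints is derived from Ekeland's principle by a single needle variation. The dynamics and the mixed constraints are smooth in the state and the first control, measurable in time, and subject to the usual conditions of local uniformity in time.

## INTRODUCTION

The maximum principle for problems with phase and regular mixed constraints goes back to Dubovitskii and Milyutin and to Makowski and Neustadt [2]. Dmitruk [1], following a scheme of Milyutin, proved it for a general problem. In that problem the dynamics and the mixed constraints are merely measurable in time, part of the control ranges over an arbitrary set, and the minimum is only a Pontryagin minimum.

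The proof in [1] rests on three substantial results: a multiplier rule with multipliers in $L_\infty^*$, a lemma excluding their singular components, and an approximation theorem for sliding modes. The last is quoted there without proof and is the subject of a separate paper [3].

Other proofs are known. The $v$-change of time [4] avoids sliding modes, but it still works with functionals on $L_\infty$ and needs regularity in time. The nonsmooth theory [5, 6] covers more general data, but deduces the result from Clarke's necessary conditions for differential inclusions. Mixed constraints have also been treated by penalization [7, 8] and, for the weak maximum principle without phase constraints, by sequences of approximate multipliers [9].

We give a direct proof of the theorem of [1], with the uniformity in time that is used tacitly there made explicit (assumption U below). Apart from standard real analysis, the only tool is Ekeland's principle. We need no multiplier rule, separation or Lyusternik theorem, relaxation, finitely additive measures, or differentiability of solutions of differential equations. The steps are:

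a) a finite-dimensional lemma on correcting a violation of the mixed constraints;

b) an associated unconstrained problem, in which the trajectory is an explicit integral of the controls and the phase constraints are checked at finitely many points;

c) one needle variation in this problem;

d) the finite-valued maximum principle;

e) the global maximum principle.

Most of the ingredients have a history. Applying Ekeland's principle to a norm of the residuals is the method of Ekeland [10] and Clarke [11]. For problems with phase but without mixed constraints, the closest proofs are those of Bourdin [12], who uses a renorming of the space $C$ and diffuse variations, and Ioffe [13], who uses relaxation and subdifferential calculus. Replacing the state in the dynamics by a new control and penalizing the difference is Clarke's decoupling [14]. Lemma 1 is a form of Robinson's stability theorem [15], proved by the descent argument of [16]. The passage from finitely many comparison controls to all of them is due to Dubovitskii and Milyutin (see [1]).

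Our contribution is the way these devices are combined. An $\ell_p$-norm with large $p$ makes the penalty smooth, while keeping the sum of its weights between 1 and 2. Lemma 1 then serves twice: it bounds the multipliers of the mixed constraints pointwise, and it removes the penalty from the maximum condition.

## 1. THE MAIN PROBLEM

Let $T=[t_0,t_1]$ be fixed, and write $x_0=x(t_0)$, $x_1=x(t_1)$.

**Problem A:**

$$\dot x=f(x,u,w,t),\tag{1}$$

$$\Phi_s(x,t)\le0,\quad s=1,\dots,d(\Phi),\tag{2}$$

$$g(x,u,w,t)=0,\qquad G(x,u,w,t)\le0,\tag{3}$$

$$w(t)\in W(t),\tag{4}$$

$$K(x_0,x_1)=0,\qquad \varphi_i(x_0,x_1)\le0,\quad i=1,\dots,d(\varphi),\tag{5}$$

$$J=\varphi_0(x_0,x_1)\to\min .$$

The state $x(t)\in\mathbb R^n$ is absolutely continuous, the controls $u,w$ belong to $L_\infty$, and $g,G,K$ are vector functions. Multipliers are row vectors, $|\cdot|$ is the Euclidean or the operator norm, and $b^+=\max(b,0)$ componentwise.

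**Assumptions**

A1) $\varphi=(\varphi_0,\dots,\varphi_{d(\varphi)})$ and $K$ are of class $C^1$.

A2) $\Phi$ and $\Phi_x$ are continuous in $(x,t)$.

A3) $f,g,G$ are of class $C^1$ in $(x,u)$. They and their $(x,u)$-derivatives depend continuously on $w$ and measurably on $t$.

A4) Nothing is required of the sets $W(t)$.

R) *Regularity.* For each triple $x(t),u(t),w(t)$ satisfying (3) there are $\delta,d>0$ such that, along this triple, for almost all $t$,

$$|mg_u+hG_u|\ge d\,(|m|+|h|)$$

for all vectors $m$ and $h\ge0$ such that $h_j=0$ whenever $G_j\le-\delta$.

U) *Uniformity.* Substitute any $w(\cdot)\in L_\infty$, and let $(x,u)$ range over any bounded set. Then $|f|+|f_x|+|f_u|$ is majorized by a summable function of $t$. The derivatives $g_x,g_u,G_x,G_u$ are bounded and have a modulus of continuity in $(x,u)$ independent of $t$.

Condition R is assumption A6 of [1] written pointwise. To obtain it from the form given there, test with constant rational vectors $(m,h)$. Assumption A5 of [1] is not needed.

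Condition U is not listed in [1]. It is the standard condition under which the constraints define continuously Fréchet differentiable operators into $L_1$ and $L_\infty$, and the proof in [1] relies on such differentiability. Without some condition of this kind the theorem is false. Indeed, on $[0,1]$ take $\dot x=0$, $g=u-x/t$, $J=x(0)$. The only admissible pair is $x=u=0$, and conditions (c)–(e) of Theorem 2 below force all multipliers to vanish.

**Definition.** An admissible triple $(x^0,u^0,w^0)$ is a *Pontryagin minimum* if there is no sequence of admissible triples with smaller values of $J$ such that $x\to x^0$ uniformly, while $(u,w)$ remains bounded in $L_\infty$ and tends to $(u^0,w^0)$ in $L_1$.

We fix such a triple and assume, without loss of generality, that $J=0$ on it.

## 2. LEMMA ON CORRECTION OF THE MIXED CONSTRAINTS

Let $\mathcal V$ be the set of pairs $(u,w)\in L_\infty$ such that $(x^0,u,w)$ satisfies (3), (4). Their velocities $f(x^0(t),u(t),w(t),t)$ form a subset of the separable space $L_1$. Choose a sequence $(u_k,w_k)\in\mathcal V$, $k=0,1,\dots$, whose velocities are dense in this subset, with $(u_0,w_0)=(u^0,w^0)$.

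For a vector $v=(y,\bar u)$, where $y$ has the dimension of $x$ and $\bar u$ that of $u$, put

$$f^k(v,t)=f\big(x^0(t)+y,\ u_k(t)+\bar u,\ w_k(t),\ t\big),$$

and define $g^k,G^k$ in the same way. We shall treat $y$ as a control and regard $x-x^0(t)=y$ as one more mixed constraint. Accordingly, set

$$P^k(x,v,t)=\big(x-x^0(t)-y,\ g^k,\ G^k\big),\qquad R^k(x,v,t)=\big(x-x^0(t)-y,\ g^k,\ (G^k)^+\big).$$

The function $|R^k|^2$ is of class $C^1$ in $v$, with gradient $2R^kP^k_v$. Also, $|R^k(x,0,t)|=|x-x^0(t)|$. The matrix $P^k_v$ does not depend on $x$; denote its value at $v=0$ by $A^k(t)$. For a row $\eta=(q,m,h)$ we have

$$\eta A^k=(-q+mg_x+hG_x,\ \ mg_u+hG_u),\tag{6}$$

with the derivatives taken along $(x^0,u_k,w_k)$.

Until the end of Sec. 4 we fix $N$ and use only the indices $k=0,\dots,N$.

**LEMMA 1.** *There are a ball $B=\{|v|\le\rho\}$, $0<\rho\le1$, and a constant $C>0$ such that the following holds for all $k\le N$ and almost all $t$. If $|x-x^0(t)|\le\rho/C$ and $v\in B$, then there is $v'\in B$ with*

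$$R^k(x,v',t)=0,\qquad |v'-v|\le C\,|R^k(x,v,t)|.$$

**Proof.** By R, (6), and the boundedness of $g_x,G_x$, there are $\alpha,\delta>0$, independent of $t$ and of $k\le N$, such that

$$|eA^k(t)|\ge8\alpha|e|\tag{7}$$

for every row $e=(q,m,h)$ with $h\ge0$ and with $h_j=0$ whenever $G_j^k(0,t)\le-\delta$. Using U, choose $\rho$ so that on $B$

$$|P^k_v(v,t)-A^k(t)|\le\alpha,\qquad |G^k(v,t)-G^k(0,t)|\le\delta .$$

Put $C=1/\alpha$. We now drop $k,x,t$ from the notation.

Let $v'$ minimize $|R(\cdot)|+\alpha|\cdot-v|$ over $B$. Then $\alpha|v'-v|\le|R(v)|$, so it remains to show that $R(v')=0$.

Suppose not, and put $e=R(v')/|R(v')|$. If $G_j(v')>0$, then $G_j(0)>-\delta$, so (7) applies to $e$. Hence there is $v''\in B$ with $eAv''\le-8\alpha\rho$.

Next, $eP(v')=|R(v')|>0$, whereas $eP(0)\le|x-x^0(t)|\le\alpha\rho$. Since $|P(v')-P(0)-Av'|\le\alpha\rho$, we get $eAv'\ge-2\alpha\rho$. The derivative of $|R|$ at $v'$ in the direction $v''-v'$ is therefore

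$$eP_v(v')(v''-v')\le eA(v''-v')+2\alpha\rho\le-4\alpha\rho .$$

In the same direction, $\alpha|\cdot-v|$ grows at a rate of at most $2\alpha\rho$. This contradicts the choice of $v'$. Q.E.D.

## 3. THE FAMILY OF ASSOCIATED PROBLEMS

By U there is a summable $L(t)\ge1$ such that $2|f^k|+|f^k_v|\le L(t)$ for $|v|\le1$, $k\le N$. Let $Z$ consist of the triples $z=(\xi,v,\kappa)$, where $\xi\in\mathbb R^n$, $|\xi|\le1$, and the functions $v:T\to B$ and $\kappa:T\to\{0,\dots,N\}$ are measurable. The space $Z$ is complete in the metric

$$\operatorname{dist}(z,z')=|\xi-\xi'|+\int_TL\,\big(|v-v'|+|\kappa-\kappa'|\big)\,dt .$$

To each $z$ we assign the function and the number

$$x_z(t)=x^0(t_0)+\xi+\int_{t_0}^tf^{\kappa(\tau)}(v(\tau),\tau)\,d\tau,\qquad D(z)=\Big(\int_TL\,|R^{\kappa(t)}(x_z(t),v(t),t)|^2dt\Big)^{1/2}.$$

The point $z^0=(0,0,0)$ gives $x^0$ and $D=0$. Clearly $\|x_z-x_{z'}\|_\infty\le\operatorname{dist}(z,z')$. The functional $D$ is continuous, because on the relevant set $|R^k(x,v,t)|^2$ is bounded and Lipschitz in $(x,v,k)$, uniformly in $t$.

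Let $\varepsilon>0$. The functions $x_z$ are uniformly bounded and equicontinuous. Hence there is a finite set $S\subset T$ such that, for all $z$ and $s$,

$$\max_{t\in T}\Phi_s(x_z(t),t)\le\max_{t\in S}\Phi_s(x_z(t),t)+\varepsilon^2 .\tag{8}$$

Denote by $b_1(z),\dots,b_M(z)$ the following residuals, evaluated on $x_z$:

$$(\varphi_0+\varepsilon^2)^+,\qquad\varphi_i^+\ \ (i\ge1),\qquad|K|,\qquad\big(\Phi_s(x_z(t),t)+\varepsilon^2\big)^+\ \ (\text{all }s,\ t\in S),\qquad D .$$

Choose $p>2$ so large that $M^{1/p}\le2$. The associated problem has no constraints:

$$F(z)=\big(b_1(z)^p+\dots+b_M(z)^p\big)^{1/p}\to\min,\qquad z\in Z.$$

We use Ekeland's principle [10] in the following form. *If $F\ge0$ is continuous on a complete metric space, $z^0$ is a point of this space, and $\varepsilon>0$, then there is $z$ such that $F(z)+\varepsilon\operatorname{dist}(z,z^0)\le F(z^0)$ and*

$$F(z')\ge F(z)-\varepsilon\operatorname{dist}(z',z)\quad\text{for all }z'.\tag{9}$$

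In our case every residual at $z^0$ is at most $\varepsilon^2$, so $F(z^0)\le2\varepsilon^2$. Thus

$$\operatorname{dist}(z,z^0)\le2\varepsilon.\tag{10}$$

**LEMMA 2.** *$F(z)>0$ for all sufficiently small $\varepsilon$.*

**Proof.** Suppose $F(z)=0$. From $D=0$ we get $y=x_z-x^0$, and the triple

$$x_z(t),\qquad u_{\kappa(t)}(t)+\bar u(t),\qquad w_{\kappa(t)}(t)$$

satisfies (1), (3), (4). The vanishing of the other residuals, together with (8), gives (2), (5), and $J\le-\varepsilon^2$. These controls are bounded independently of $\varepsilon$, and by (10) they tend to $(u^0,w^0)$ in $L_1$, while $x_z\to x^0$ uniformly. By the definition of a Pontryagin minimum, this cannot happen along a sequence $\varepsilon\to0$. Q.E.D.

From now on $\varepsilon$ is so small that $F(z)>0$ and $2\varepsilon<\min(1,\rho/C)$. Write $x=x_z$ and $R(t)=R^{\kappa(t)}(x(t),v(t),t)$.

Since $p>2$ and $F(z)>0$, near $z$ the functional $F$ is a $C^1$ function of the finitely many quantities $\varphi_i$, $K$, $\Phi_s(x(t),t)$ for $t\in S$, and $D^2$. Write its differential as

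$$dF=\sum_ia_i\,d\varphi_i+c\,dK+\sum_s\sum_{t\in S}\mu_s(\{t\})\,d\Phi_s(x(t),t)+\frac\gamma2\,d(D^2).\tag{11}$$

This defines numbers $a_i\ge0$ and $\gamma\ge0$, a vector $c$, and measures $\mu_s\ge0$ on $T$ concentrated on $S$. The numbers $a_i$, $|c|$, $\mu_s(\{t\})$, $\gamma D$ are exactly the weights $(b_j/F)^{p-1}$ of the corresponding residuals. As $\sum_j(b_j/F)^p=1$, the sum of these weights is at least 1. By Hölder's inequality it is at most $M^{1/p}\le2$.

Put

$$\nu=\sum_ia_i+|c|+\sum_s\mu_s(T),\qquad \eta(t)=(q,m,h)(t)=\gamma L(t)R(t).$$

Then $h\ge0$, and

$$1\le\nu+\Big(\int_T\frac{|\eta|^2}{L}\,dt\Big)^{1/2}\le2.\tag{12}$$

Finally, put $l=a\varphi+cK$ and

$$\psi(t)=-l_{x_1}-\sum_s\int_{[t,t_1]}\Phi_{sx}\,d\mu_s-\int_t^{t_1}q\,d\tau,\tag{13}$$

where the derivatives of $l$ and $\Phi$ are taken along $x$.

**LEMMA 3.** *We have $|\psi(t_0)-l_{x_0}|\le\varepsilon$. For almost all $t$, the pair $(v(t),\kappa(t))$ minimizes over $B\times\{0,\dots,N\}$ the function*

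$$Q_t(\tilde v,k)=-\psi(t)f^k(\tilde v,t)+\frac\gamma2L(t)\,|R^k(x(t),\tilde v,t)|^2+\varepsilon L(t)\big(|\tilde v-v(t)|+|k-\kappa(t)|\big).$$

**Proof.** Only the first block of $R^k$ contains $x$. So for any $\tilde v=(\tilde y,\tilde u)$ and any increment $\bar x$,

$$|R^k(x+\bar x,\tilde v,t)|^2=|R^k(x,\tilde v,t)|^2+2\,(x-x^0(t)-\tilde y,\ \bar x)+|\bar x|^2.\tag{14}$$

Adding a small vector $\bar\xi$ to $\xi$ shifts $x$ by the constant $\bar\xi$. By (11), (13), (14), the increment of $F$ is $(l_{x_0}-\psi(t_0))\bar\xi+o(|\bar\xi|)$. Now (9) gives the first assertion.

Fix $(\tilde v,k)$. Let $\tau\in(t_0,t_1)\setminus S$ be a Lebesgue point of the three summable functions

$$\Delta f(t)=f^k(\tilde v,t)-f^{\kappa(t)}(v(t),t),$$

$$\Delta R(t)=L(t)\big(|R^k(x(t),\tilde v,t)|^2-|R(t)|^2\big),$$

$$\Delta z(t)=L(t)\big(|\tilde v-v(t)|+|k-\kappa(t)|\big).$$

Let $z'$ be obtained from $z$ by replacing $(v,\kappa)$ with $(\tilde v,k)$ on $[\tau,\tau+\theta]$. Then $\operatorname{dist}(z',z)=\theta\Delta z(\tau)+o(\theta)$.

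The increment $\bar x=x_{z'}-x$ is the integral of $\Delta f$ over $[\tau,\tau+\theta]\cap[t_0,t]$. It vanishes before $\tau$, is $O(\theta)$ uniformly, and equals the constant $\theta\Delta f(\tau)+o(\theta)$ after $\tau+\theta$. By (14),

$$\frac\gamma2\big(D(z')^2-D(z)^2\big)=\theta\Big(\frac\gamma2\Delta R(\tau)+\Big(\int_\tau^{t_1}q\,dt\Big)\Delta f(\tau)\Big)+o(\theta).$$

Here we used that on $[\tau,\tau+\theta]$ the terms containing $\bar x$ contribute only $O(\theta)\int_\tau^{\tau+\theta}L\,dt=o(\theta)$.

For small $\theta$ this interval does not meet $S$. Hence (11) and (13) give

$$F(z')-F(z)=\theta\Big(-\psi(\tau)\Delta f(\tau)+\frac\gamma2\Delta R(\tau)\Big)+o(\theta).$$

By (9), this implies $Q_\tau(\tilde v,k)\ge Q_\tau(v(\tau),\kappa(\tau))$. For almost all $\tau$ the inequality holds simultaneously for all $k\le N$ and all $\tilde v$ in a countable dense subset of $B$. By continuity it then holds for all $\tilde v\in B$. Q.E.D.

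## 4. FINITE-VALUED MAXIMUM PRINCIPLE

**THEOREM 1.** *Assume A1–A4, R, U, and let $(x^0,u^0,w^0)$ be a Pontryagin minimum. For each $N$ there exist $a\ge0$, $c$, Radon measures $\mu_s\ge0$, and $\eta=(q,m,h)\in L_1$ with $h\ge0$, such that $\nu=1$ and the following relations hold along this triple, with $\psi$ given by (13):*

$$a_i\varphi_i=0\ \ (i\ge1),\qquad\int_T\Phi_s\,d\mu_s=0,\qquad h_jG_j=0\ \text{ a.e.},\tag{15}$$

$$\psi(t_0)=l_{x_0},\qquad\eta(t)A^0(t)=\psi(t)f^0_v(0,t)\ \text{ a.e.},\tag{16}$$

$$\psi(t)f^k(0,t)\le\psi(t)f^0(0,t)\ \text{ a.e.},\qquad k=1,\dots,N.\tag{17}$$

**Proof.** We let $\varepsilon\to0$ in the construction of Sec. 3. Constants may depend on $N$, but not on $\varepsilon$.

*1) Bounds.* Apply Lemma 1 to $x(t)$, $v(t)$, and $k=\kappa(t)$. Comparing $v(t)$ with the resulting $v'$ in Lemma 3, we get

$$\frac\gamma2L|R|^2\le L\,(|\psi|+\varepsilon)\,|v'-v(t)|\le CL\,(|\psi|+\varepsilon)\,|R| .$$

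Consequently,

$$|\eta(t)|\le2CL(t)\big(|\psi(t)|+\varepsilon\big)\quad\text{a.e.}\tag{18}$$

Then (13) gives

$$|\psi(t)|\le\text{const}\cdot\nu+2C\int_t^{t_1}L\,(|\psi|+\varepsilon)\,d\tau .$$

By Gronwall's inequality and (18),

$$\|\psi\|_\infty+\|\eta/L\|_\infty\le\text{const}\cdot(\nu+\varepsilon).$$

Substituting this into (12), we find $1\le\text{const}\cdot(\nu+\varepsilon)$. Thus, for small $\varepsilon$, the number $\nu$ is at most 2 and is bounded away from zero, while $\psi$ and $\eta/L$ are uniformly bounded.

*2) Choice of a subsequence.* Mark the objects of Sec. 3 by a superscript $\varepsilon$. Along a suitable sequence $\varepsilon\to0$,

$$a^\varepsilon\to a,\qquad c^\varepsilon\to c,\qquad\mu_s^\varepsilon\to\mu_s\ \text{ weak* in }C(T)^*,\qquad\eta^\varepsilon/L\to\eta/L\ \text{ weak* in }L_\infty .$$

In particular, $\eta^\varepsilon\to\eta$ weakly in $L_1$. The sign conditions are preserved. Since the measures are nonnegative, $\nu^\varepsilon\to\nu>0$.

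Define $\psi$ by (13) along $x^0$. As $x^\varepsilon\to x^0$ uniformly, we have $\psi^\varepsilon(t)\to\psi(t)$ at $t=t_0$ and at every $t$ that is not an atom of some $\mu_s$.

By (10) we may also assume that, for almost every $t$, $v^\varepsilon(t)\to0$ and $\kappa^\varepsilon(t)=0$ for all small $\varepsilon$.

*3) Complementary slackness.* If $i\ge1$ and $\varphi_i<0$ on $x^0$, then $a_i^\varepsilon=0$ for small $\varepsilon$.

The measure $\mu_s^\varepsilon$ is concentrated where $\Phi_s(x^\varepsilon(t),t)>-\varepsilon^2$. Hence $\int\Phi_s(x^0(t),t)\,d\mu_s\ge0$, and the opposite inequality follows from (2).

For almost every $t$ with $G_j^0(0,t)<0$ we have $h_j^\varepsilon(t)=0$ for small $\varepsilon$. By dominated convergence, $h_j=0$ almost everywhere on this set. This proves (15).

*4) Stationarity.* The first equality in (16) is immediate from Lemma 3. For almost every $t$ and small $\varepsilon$, we have $\kappa^\varepsilon(t)=0$ and $v^\varepsilon(t)$ is interior to $B$. The minimality in Lemma 3 then gives

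$$\big|\eta^\varepsilon P^0_v(v^\varepsilon,t)-\psi^\varepsilon f^0_v(v^\varepsilon,t)\big|\le\varepsilon L(t).$$

Therefore $\eta^\varepsilon A^0-\psi f^0_v(0,t)\to0$ almost everywhere. This difference is majorized by $\text{const}\cdot L$, so it tends to zero in $L_1$. Passing to the weak limit gives the second equality in (16).

*5) The maximum condition.* Fix $k\le N$ and apply Lemma 1 to $x^\varepsilon(t)$ and $v=0$. We get $v'\in B$ with $R^k(x^\varepsilon(t),v',t)=0$ and $|v'|\le2C\varepsilon$. Compare with $(v',k)$ in Lemma 3. The term containing $\gamma$ vanishes at $(v',k)$ and is nonnegative at the minimizer, so

$$\psi^\varepsilon(t)f^k(v',t)\le\psi^\varepsilon(t)f^{\kappa^\varepsilon(t)}(v^\varepsilon(t),t)+\varepsilon(N+2)L(t).$$

Letting $\varepsilon\to0$ with $t$ fixed yields (17).

It remains to divide all the multipliers by $\nu$. Q.E.D.

## 5. GLOBAL MAXIMUM PRINCIPLE

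We now let $N\to\infty$. Let $L_0$ be the majorant $L$ corresponding to $N=0$. By (6), the second equality in (16) says that

$$mg_u+hG_u=\psi f_u,\qquad q=mg_x+hG_x-\psi f_x .\tag{19}$$

By (15), condition R for the triple $(x^0,u^0,w^0)$ applies to $(m(t),h(t))$. So (19) gives $|\eta|\le\text{const}\cdot L_0|\psi|$, with a constant independent of $N$. Since $\nu=1$, formula (13) and Gronwall's inequality bound $\psi$ and $\eta/L_0$ uniformly in $N$.

Choose a subsequence as in step 2 above. Along it, $a$ and $c$ converge, the measures converge weak*, $\eta$ converges weakly in $L_1$, and $\psi$ converges boundedly, at $t_0$ and almost everywhere. The limit satisfies the sign conditions, $\nu=1$, (13), (15), (16), and also (17) for *every* $k$.

The velocities $f^k(0,\cdot)$ are dense in $L_1$ among the velocities of pairs from $\mathcal V$. Passing to almost everywhere convergent subsequences, we extend (17) to all such pairs.

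Finally, substitute $q$ from (19) into (13), set $\psi(t_1+0)=-l_{x_1}$, and rescale the multipliers. We have proved the following theorem, except for its last assertion.

**THEOREM 2 (Global Maximum Principle).** *Assume A1–A4, R, U, and let $(x^0,u^0,w^0)$ be a Pontryagin minimum in problem A. Then there exist vectors $a\ge0$ and $c$, a left-continuous function $\psi$ of bounded variation, Radon measures $\mu_s\ge0$, and functions $m,h\in L_1$ with $h\ge0$, which satisfy along this triple:*

*(a) the normalization*

$$|a|+|c|+\sum_s\mu_s(T)+\|h\|_1=1;$$

*(b) complementary slackness:*

$$a_i\varphi_i=0\ \ (i\ge1),\qquad\Phi_s\,d\mu_s=0,\qquad h_jG_j=0\ \text{ a.e.};$$

*(c) the conjugate equation, in the sense of measures on $T$:*

$$-d\psi=(\psi f_x-mg_x-hG_x)\,dt-\sum_s\Phi_{sx}\,d\mu_s;$$

*(d) transversality, with $l=a\varphi+cK$:*

$$\psi(t_0)=l_{x_0},\qquad\psi(t_1+0)=-l_{x_1};$$

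*(e) the Euler equation in $u$:*

$$\psi f_u-mg_u-hG_u=0\ \text{ a.e.};$$

*(f) the maximum condition for $H=\psi f$: if $u(t),w(t)$ are measurable and, for almost all $t$, the pair $(u(t),w(t))$ belongs to*

$$V(t)=\{(u,w):\ g(x^0(t),u,w,t)=0,\ \ G(x^0(t),u,w,t)\le0,\ \ w\in W(t)\},$$

*then*

$$H(x^0(t),u(t),w(t),t)\le H(x^0(t),u^0(t),w^0(t),t)\quad\text{a.e.}$$

*If, in addition, the graph of $V$ is Lebesgue–Borel measurable (as it is when the graph of $W$ is), then*

*(f′) for almost all $t$,*

$$\max_{(u,w)\in V(t)}H(x^0(t),u,w,t)=H(x^0(t),u^0(t),w^0(t),t).$$

In (f), an unbounded pair reduces to pairs from $\mathcal V$: replace it by $(u^0,w^0)$ where $|u|+|w|>i$, and let $i\to\infty$.

To prove (f′), we use the measurable projection and selection theorems [17, Ch. III]: *a Lebesgue–Borel measurable subset of the product of $T$ and a Euclidean space has a measurable projection onto $T$, and admits a measurable selection over that projection.* Apply this to the set of $(t,u,w)$ such that $(u,w)\in V(t)$ and $H(x^0(t),u,w,t)>H(x^0(t),u^0(t),w^0(t),t)$. Extend the selection by $(u^0,w^0)$ to all of $T$. Then (f) shows that the projection has measure zero. Q.E.D.

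**Remark.** Condition R was used only for triples whose state component is $x^0$. The proof also shows that $(a,c,\mu)\ne0$.

## LITERATURE CITED

1. A. V. Dmitruk, "Maximum principle for the general optimal control problem with phase and regular mixed constraints," Comput. Math. Model., **4**, No. 4, 364–377 (1993).
2. K. Makowski and L. W. Neustadt, "Optimal control problems with mixed control-phase variable equality and inequality constraints," SIAM J. Control, **12**, No. 2, 184–228 (1974).
3. A. V. Dmitruk, "Approximation theorem for a nonlinear control system with sliding modes," Trudy Mat. Inst. Steklova, **256**, 102–114 (2007).
4. A. V. Dmitruk, "Variations of $v$-change of time in an optimal control problem with state and mixed constraints," Izv. Math., **87**, No. 4, 726–767 (2023).
5. F. Clarke and M. R. de Pinho, "Optimal control problems with mixed constraints," SIAM J. Control Optim., **48**, 4500–4524 (2010).
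6. A. Boccia, M. R. de Pinho, and R. B. Vinter, "Optimal control problems with mixed and pure state constraints," SIAM J. Control Optim., **54**, 3061–3083 (2016).
7. A. V. Arutyunov, Optimality Conditions: Abnormal and Degenerate Problems, Kluwer, Dordrecht (2000).
8. A. V. Arutyunov, D. Yu. Karamzin, and F. L. Pereira, "Maximum principle in problems with mixed constraints under weak assumptions of regularity," Optimization, **59**, 1067–1083 (2010).
9. R. B. Moreira and V. A. de Oliveira, "A new constraint qualification for mixed constrained optimal control," arXiv:2605.16021 (2026).
10. I. Ekeland, "On the variational principle," J. Math. Anal. Appl., **47**, 324–353 (1974).
11. F. H. Clarke, "The maximum principle under minimal hypotheses," SIAM J. Control Optim., **14**, 1078–1091 (1976).
12. L. Bourdin, "Note on Pontryagin maximum principle with running state constraints and smooth dynamics – Proof based on the Ekeland variational principle," arXiv:1604.04051 (2016).
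13. A. D. Ioffe, "Towards the theory of strong minimum. A view from variational analysis," arXiv:1904.10647 (2019).
14. F. H. Clarke, "A decoupling principle in the calculus of variations," J. Math. Anal. Appl., **172**, 92–105 (1993).
15. S. M. Robinson, "Stability theory for systems of inequalities. II: Differentiable nonlinear systems," SIAM J. Numer. Anal., **13**, 497–513 (1976).
16. A. D. Ioffe, "Regular points of Lipschitz functions," Trans. Amer. Math. Soc., **251**, 61–69 (1979).
17. C. Castaing and M. Valadier, Convex Analysis and Measurable Multifunctions, Lecture Notes in Math., Vol. 580, Springer, Berlin (1977).
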